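# CUBE-ROOT REGRET OF AVERAGED RANDOMIZED $C_L$ FITS IN RIDGE REGRESSION AND REGULARIZATION

Claude

*Autonomous unpublished manuscript*

The randomized version of Mallows' $C_L$ replaces the trace of the smoothing matrix by a quadratic form in a simulated Gaussian vector. When several such vectors are available, their trace estimates are usually averaged, so as to approach exact $C_L$. We minimize each randomized criterion separately and average the fits instead. With only two vectors, the risk of this average exceeds the oracle risk $R^*$ by at most $C\sigma^2(1+R^*/\sigma^2)^{1/3}$, for every design and every signal. The exponent $1/3$ is exact. No rule that selects a single smoothing parameter, exact $C_L$ and GCV included, can achieve an exponent below $1/2$. Adding one inner product to the criterion reduces the excess to $C\sigma^2$. Both upper bounds also hold with an estimated variance.

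*Key words and phrases.* $C_L$, ridge regression, ordered smoothers, randomized trace, oracle inequality, aggregation.

## 1. Introduction.

Consider data

$$y=f+e,\qquad f=Xg,\qquad e\sim\mathcal N(0,\sigma^2I_n),$$

and the ridge estimates $M(h)y$ of $f$, where $M(h)=X(X^tX+hI)^{-1}X^t$. Mallows' (1973) $C_L$ chooses $h$ by minimizing $\|(I-M(h))y\|^2+2\sigma^2\operatorname{tr}M(h)$. Since the trace is often the expensive part of this computation, Girard (1989, 1991) introduced the randomized criterion RC$_L$,

$$\mathrm{RCL}(M)=\|(I-M)y\|^2+2\hat\sigma^2\langle w,Mw\rangle,\qquad w\sim\mathcal N(0,I_n).\tag{1.1}$$

Here $\hat\sigma$ is $\sigma$ or an estimate of it. We omit the usual factor $n^{-1}$, and we call $w$ the probe.

Girard (1991) proved that RC$_L$ is asymptotically optimal under the condition that Li (1986) used for $C_L$. For randomized GCV in nonparametric regression, Girard (1998) showed that averaging $k$ trace estimates leaves the limit law of the excess error dilated by a factor less than $1+1/k$. In these results the exact criterion is the standard, and the simulation error is a cost.

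We ask whether that error can be put to use. Take $k$ probes, independent of one another and of $y$. Let $\hat M_1,\dots,\hat M_k$ minimize the corresponding criteria over the family $\mathcal M$ of candidate matrices, and set

$$\bar f_k=k^{-1}(\hat M_1y+\dots+\hat M_ky).$$

On a given grid of values of $h$, this requires the same linear systems as averaging the traces. Write

$$L(M)=\|My-f\|^2,\qquad R(M)=EL(M),\qquad R^*=\min_{\mathcal M}R,$$

and call $E\|\hat f-f\|^2-R^*$ the *regret* of an estimate $\hat f$.

Kneip (1994) bounded the regret of exact $C_L$ by $C\sigma^2(1+R^*/\sigma^2)^{1/2}$. Our main result (Theorem 3.1) is that

$$E\|\bar f_k-f\|^2-R^*\le C\sigma^2(1+R^*/\sigma^2)^{1/3}\qquad\text{for all }k\ge2.\tag{1.2}$$

Section 4 shows that the exponent in (1.2) is exact, and that no selection rule improves on Kneip's exponent. In the worst case, therefore, two probes used separately do better than any number of probes used to approximate the trace.

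Smaller remainders are known for aggregates built from exact traces, with $\sigma$ known. Chernousova, Golubev and Krymova (2013) obtained a logarithmic remainder for exponential weighting, under conditions on the family. Bellec and Yang (2020) obtained $C\sigma^2$ for $Q$-aggregation, which solves a quadratic program over all the candidates. We reach the same order without traces, and with $\sigma$ possibly unknown, by replacing (1.1) with

$$\mathcal C(M)=\mathrm{RCL}(M)-2a\hat\sigma\langle z,My\rangle,\qquad a\in\{0,1\}.\tag{1.3}$$

Here each probe comes with its own independent $z\sim\mathcal N(0,I_n)$. The case $a=0$ is RC$_L$. For $a=1$, the mean of two fits has regret at most $C\sigma^2$ (Theorem 3.2).

Averaging perturbed fits is an established idea [Breiman (2000), Efron (2014)], as are linear perturbation of a criterion [Kalai and Vempala (2005)] and aggregation on two points [Audibert (2007)]. From Leung and Barron (2006) we take the idea of using Stein's identity to set the dispersion of the fits against the cost of adaptation. The difficulty in (1.2) is that the perturbation is not ours to choose. It does not involve the signal, and it can be far smaller than the noise in $C_L$ itself.

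The upper bounds need two assumptions.

**(A.1)** $\mathcal M$ is a compact set of commuting symmetric matrices with eigenvalues in $[0,1]$, totally ordered in the positive semidefinite order.

These are Kneip's ordered smoothers. They include ridge regression and spline smoothing, with $h$ in any closed subset of $[0,\infty]$.

**(A.2)** Either $\hat\sigma=\sigma$, or the following holds. A known subspace $\mathcal E$ of dimension $p$ contains $f$ and the range of every $M\in\mathcal M$, we have $\nu=n-p\ge\max(p,3)$, and $\hat\sigma^2=\operatorname{dist}(y,\mathcal E)^2/\nu$.

In ridge regression, $\mathcal E$ is the range of $X$. Unless stated otherwise, $C$ and $c$ denote positive absolute constants, and $C_q$ depends only on $q$.

## 2. Risk of an average of randomized fits.

By scaling, take $\sigma=1$, and write $s=\hat\sigma$. We work in a common orthonormal eigenbasis of $\mathcal E$, with $\mathcal E=\mathbb R^n$ if $\sigma$ is known. From now on $y,e,w,z$ denote coordinate vectors in $\mathbb R^p$, so $y,s,w,z$ are independent.

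The family $\mathcal M$ becomes a *chain* of vectors $m\in[0,1]^p$, that is, a set totally ordered coordinatewise. Products and absolute values of vectors are taken coordinatewise. Thus $R(m)=\|(1-m)f\|^2+\|m\|^2$. Let $m^*$ minimize $R$, and put $\|b\|_f^2=\sum(1+f_i^2)b_i^2$. Then

$$\|m-m'\|_f^2\le R(m)+R(m').\tag{2.1}$$

Let $\hat m,\hat m'$ be two of the minimizers and let $V=E\|(\hat m-\hat m')y\|^2$. Expanding the square gives

$$E\|\bar f_k-f\|^2=EL(\hat m)-\frac{k-1}{2k}V.\tag{2.2}$$

It is therefore enough to prove upper bounds for $k=2$.

### 2.1. A maximal inequality.

Let $\|b\|_\omega^2=\sum\omega_ib_i^2$ with all $\omega_i\ge0$. Say that a centered random vector $\Xi$ is *dominated* by $\|\cdot\|_\omega$ if $\|\langle\Xi,b\rangle\|_{L^q}\le C_q\|b\|_\omega$ for all $b$ and $q$.

By the Marcinkiewicz–Zygmund inequality, $\zeta=ey-1$ and $y^2-f^2-1$ are dominated by $\|\cdot\|_f$, while $e^2-1$ and $w^2-1$ are dominated by $\|\cdot\|$. The vector $\xi=s^2w^2-1$ is also dominated by $\|\cdot\|$, because $\|s^2-1\|_{L^q}\le C_qp^{-1/2}$.

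The following lemma is of a standard type [cf. Kneip (1994), Bellec and Yang (2020)].

**LEMMA 2.1.** *Let $\Xi$ be dominated by $\|\cdot\|_\omega$, let $\mathcal A$ be a bounded chain, and let $x^\circ\in\mathcal A$ and $r,\eta>0$.*

(i) *The supremum of $|\langle\Xi,x-x^\circ\rangle|$ over $x\in\mathcal A$ with $\|x-x^\circ\|_\omega\le r$ has $L^q$ norm at most $C_qr$.*

(ii) *The variable $\sup_{x\in\mathcal A}\{|\langle\Xi,x-x^\circ\rangle|-\eta\|x-x^\circ\|_\omega^2\}$ has $L^q$ norm at most $C_q/\eta$.*

(iii) *If $x,x'$ are random elements of $\mathcal A$ and $x'$ is independent of $\Xi$, then $|E\langle\Xi,x\rangle|\le C(E\|x-x'\|_\omega^2)^{1/2}$.*

**PROOF.** We may take $q\ge4$ and treat each side of $x^\circ$ separately. On one side, $\tau(x)=\|x-x^\circ\|_\omega^2$ satisfies $\|x-x'\|_\omega^2\le|\tau(x)-\tau(x')|$. Chain along the dyadic partitions of the range $[0,r^2]$ of $\tau$. Level $j$ has at most $2^j$ links, each of length at most $r2^{-(j-1)/2}$. It contributes at most $C_qr2^{j/q-j/2}$, and (i) follows by summation.

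Let $A_j$ be the supremum in (i) for $r_j=2^j/\eta$. The variable in (ii) is at most

$$A_0+\sum_{j\ge1}A_j^3/(\eta r_{j-1}^2)^2,$$

and the $j$th term has norm at most $C_q2^{-j}/\eta$.

For (iii), write $E\langle\Xi,x\rangle=E\langle\Xi,x-x'\rangle$, apply (ii) given $x'$, and optimize $\eta$. □

When $a=0$,

$$\mathcal C(m)-\mathcal C(m^*)=R(m)-R^*+\langle y^2-f^2-1,(1-m)^2-(1-m^*)^2\rangle+2\langle\xi,m-m^*\rangle.$$

Apply (ii) to the chains $\{(1-m)^2\}$ and $\mathcal M$. For every $\eta>0$, this gives

$$R(\hat m)-R^*\le\eta\|\hat m-m^*\|_f^2+B_\eta,\qquad\|B_\eta\|_{L^q}\le C_q/\eta.\tag{2.3}$$

### 2.2. Smoothing the minimizer.

The minimizer of $\mathcal C$ is almost surely unique. Indeed, given $(y,s,z)$, the minimum is a concave function of the vector $s^2w^2$, which has a density. Every minimizer $m$ supplies the supergradient $2m$, and a concave function is differentiable almost everywhere.

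For a finite family and $\beta\ge1+\log|\mathcal M|$, let $\pi(m)\propto\exp(-\beta\mathcal C(m))$, and write $\pi\phi$ for the mean of $\phi$ under $\pi$. Then $\pi\mathcal C\le\min\mathcal C+\beta^{-1}\log|\mathcal M|$.

For a general family, take increasing finite subfamilies that contain $m^*$ and have dense union, and let $\beta$ grow fast enough. By compactness and uniqueness, $\pi$ tends almost surely to the point mass at the minimizer. All losses are at most $(\|y\|+\|f\|)^2$, so the risks converge. Hence a risk bound that is uniform over these subfamilies and over $\beta$ also holds for the true minimizers.

Until the end of Proposition 3.1, $\mathcal M$ is finite and $\hat m,\hat m'$ are drawn independently from their respective measures $\pi$. Identity (2.2) is unchanged. For $m<m'$, write $\Delta\phi=\phi(m')-\phi(m)$, and define

$$Q(\phi,\psi)=\beta\operatorname{Cov}_\pi(\phi,\psi)=\beta\sum_{m<m'}\pi(m)\pi(m')\,\Delta\phi\,\Delta\psi.\tag{2.4}$$

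This form is symmetric, and it is nonnegative when $\phi$ and $\psi$ are nondecreasing. Put $\gamma_i=2m_i-m_i^2$, so that $0\le\Delta\gamma_i\le2\Delta m_i$. For a fixed function $\phi$,

$$\begin{aligned}\partial_{y_i}\pi\phi&=2Q(\phi,\,y_i\gamma_i+asz_im_i),\\ \partial_{w_i}\pi\phi&=-4s^2w_iQ(\phi,m_i),\\ \partial_{z_i}\pi\phi&=2asy_iQ(\phi,m_i).\end{aligned}\tag{2.5}$$

Finally, let

$$S=2\sum_iE[y_i^2Q(m_i,\gamma_i)]\ge0.$$

When $a=0$, Stein's identity gives $S=E\langle\zeta,\hat m\rangle$. This is the excess degrees of freedom of Tibshirani and Rosset (2019).

**LEMMA 2.2.** *If $Y\sim\mathcal N(\mu,1)$ and $G\ge0$ is even and continuously differentiable, then*

$$EG(Y)\le9E[Y^2G(Y)+|YG'(Y)|].$$

**PROOF.** The density $\rho(t)\propto\exp(-t^2/2)\cosh(\mu t)$ of $|Y|$ satisfies $\rho(t)\le8\rho(t')$ for $0\le t\le t'\le2$. For $t\le1\le t'\le2$ we have $G(t)\le G(t')+\int_t^2|G'|$. Multiply by $\rho(t)$ and integrate over $t\in[0,1]$ and $t'\in[1,2]$. This gives

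$$\int_0^1G\rho\le8\int_1^2G\rho+8\int_0^2u|G'(u)|\rho(u)\,du.$$

On $\{|Y|\ge1\}$, use $G\le Y^2G$. □

**PROPOSITION 2.1.** *Under* (A.1) *and* (A.2), *for $a=0$ or $1$,*

$$E\|\bar f_2-f\|^2\le R^*+3S-V/8+C.$$

**PROOF.** Up to a term free of $m$,

$$L(m)=\mathcal C(m)+2\langle\zeta-\xi,m\rangle+2as\langle z,ym\rangle.$$

Comparison with $m^*$ therefore yields

$$EL(\hat m)\le R^*+1+2E\langle\zeta,\hat m\rangle-2E\langle\xi,\hat m\rangle+2aE[s\langle z,y\hat m\rangle].\tag{2.6}$$

Put $F=E\|\hat m-\hat m'\|^2$. We use Lemma 2.1(iii) conditionally on $(y,s)$, followed by the Cauchy–Schwarz inequality. It bounds the last term of (2.6) by $C\sqrt V$. It also gives $|E[s^2\langle w^2-1,\hat m\rangle]|\le C\sqrt F$.

When $\sigma$ is estimated, $E\langle\xi,\hat m\rangle$ has the further part $E[(s^2-1)t]$, where $t=\sum_i\pi m_i$. Now $t$ depends on $(s,w,z)$ only through $(sw,sz)$. Apply Stein's identity, first to the noise orthogonal to $\mathcal E$ and then to $(w,z)$:

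$$\nu E[(s^2-1)t]=E[s\,\partial_st]=E\Big[(\|w\|^2+\|z\|^2-2p)\sum_i(\hat m_i-\hat m_i')\Big].$$

The right side is at most $2p\sqrt F$ in absolute value. Since $p\le\nu$, we obtain $|E\langle\xi,\hat m\rangle|\le C\sqrt F$.

Next, by Stein's identity and (2.5),

$$E\langle\zeta,\hat m\rangle=\sum_iE[y_i\partial_{y_i}\pi m_i]\le S+P,\qquad P=2a\sum_iE[s|y_iz_i|Q(m_i,m_i)].$$

Integration by parts in $z$ and Lemma 2.1(iii) give

$$P=\sum_iE[\operatorname{sgn}(y_i)|z_i|\,\partial_{z_i}\pi m_i]=\sum_iE[\operatorname{sgn}(y_iz_i)(z_i^2-1)\hat m_i]\le C\sqrt F.$$

It remains to bound $F$. The function $G_i(y)=E[(\hat m_i-\hat m_i')^2\mid y]$ is even in $y_i$, because $\mathcal C$ is unchanged when $y_i$ and $z_i$ both change sign. By (2.4) and (2.5),

$$|\partial_{y_i}G_i|\le8E\big[\,|y_i|Q(m_i,\gamma_i)+as|z_i|Q(m_i,m_i)\mid y\,\big].$$

Lemma 2.2, applied in each coordinate, gives $F\le9(V+4S+4P)$. Hence $F\le C(1+V+S)$.

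Thus $EL(\hat m)\le R^*+2S+C(1+V+S)^{1/2}\le R^*+3S+V/8+C$. Conclude by (2.2). □

## 3. Regret of the averaged fits.

### 3.1. With the original criterion.

We must compare $S$, which measures the sensitivity of the selection to $y$, with $V$, which measures its sensitivity to $w$. The link is the symmetry of $Q$ in (2.5). It identifies the response of a weighted trace to the data with the response of the fit to a rescaling of the probe.

Put $\delta=(1+R^*)^{1/3}$. Call an event *rare* if its probability is at most $C_q\delta^{-q}$ for every $q$. Call a variable *moderate* if its $L^q$ norm is at most $C_q\delta^C$ for every $q$. The integral of a moderate variable over a rare event is $O(1)$.

**PROPOSITION 3.1.** *Under* (A.1) *and* (A.2), *let $a=0$ and suppose that $R(m)\le R^*+\delta^2$ for all $m\in\mathcal M$. Then $S\le V/24+C\delta$.*

**PROOF.** *Step 1: cutting the family into cells.* Let $\bar m$ be the largest element of $\mathcal M$, so that $\|\bar m\|^2\le2\delta^3$. Define the weighted traces

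$$T(b)=\langle\bar m,b\rangle,\qquad T_w(b)=\langle s^2w^2\bar m,b\rangle.$$

For $m<m'$ in $\mathcal M$ we have $\|\Delta m\|^2\le\Delta T$, and

$$\|f\Delta m\|^2\le\|(1-m)f\|^2-\|(1-m')f\|^2\le\delta^2+\|m'\|^2-\|m\|^2\le\delta^2+2\Delta T.$$

Hence $\|\Delta m\|_f^2\le\delta^2+3\Delta T$.

Join consecutive elements of $\mathcal M$ by segments to form a polygonal chain $\Gamma$. The last inequality persists on each segment. An interval of $\Gamma$ consists of at most two partial segments and one interval with endpoints in $\mathcal M$. Therefore

$$\|\Delta m\|_f^2\le9(\delta^2+\Delta T)\qquad\text{on }\Gamma.\tag{3.1}$$

If the diameter of $\Gamma$ in $\|\cdot\|_f$ is less than $6\delta$, Lemma 2.1(i) gives $S=E\langle\zeta,\hat m\rangle\le C\delta$, and we are done.

Otherwise, cut $\Gamma$ at successive distances $6\delta$ and merge the remainder into the last piece. This produces cells $[u_{j-1},u_j]$, $1\le j\le J$, whose increments $D_j=u_j-u_{j-1}$ satisfy

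$$6\delta\le\|D_j\|_f\le12\delta,\qquad T(D_j)\ge3\delta^2.$$

The second inequality comes from (3.1). By (2.1), $\sum\|D_j\|_f^2\le\|u_J-u_0\|_f^2\le4\delta^3$, so $J\le\delta$.

Write $m=u_0+\sum_jm^j$, where $m^j$ is the increment of $\Gamma$ over the part of cell $j$ lying below $m$. Thus $0\le m^j\le D_j$. Define the events

$$\Omega_w=\{T_w(D_j)\ge\delta^2\text{ for all }j\},\qquad\Omega_y=\{\|yD_j\|\ge\delta\text{ and }\|eD_j\|\le13\delta\text{ for all }j\}.$$

Each of $T_w(D_j)$, $\|yD_j\|^2$ and $\|eD_j\|^2$ is within $C_q\delta$ of its mean in $L^q$. A failure requires a deviation of at least $\delta^2$. So the complements of both events are rare.

*Step 2: integration by parts in the data.* Fix $(s,w)\in\Omega_w$. The function

$$\chi_j(m)=T_w(m^j)/T_w(D_j)$$

rises from 0 to 1 across cell $j$, and it does not depend on $y$. Moreover,

$$\sum_j\Delta\chi_j\le\delta^{-2}\Delta T_w.\tag{3.2}$$

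For $0\le j\le J$, let $H_j$ be the maximum of $\langle\zeta,\cdot\rangle$ over the interval $[u_{j-1},u_{j+1}]$ of $\Gamma$. Indices of the $u_j$ are truncated to $\{0,\dots,J\}$. Lemma 2.1(i) gives $EH_j\le C\delta$. For $m$ in cell $l$,

$$\langle\zeta,m\rangle\le(1-\chi_l(m))H_{l-1}+\chi_l(m)H_l=H_0+\sum_j\chi_j(m)(H_j-H_{j-1}).$$

The right side, with each $H_j$ replaced by its mean, is at most $C\delta$. Consequently,

$$E_y\langle\zeta,\pi m\rangle\le C\delta+\sum_j\operatorname{Cov}_y(H_j-H_{j-1},\pi\chi_j).$$

We use the Gaussian covariance identity [Houdré, Pérez-Abreu and Surgailis (1998)]. For locally Lipschitz functions $H,G$ of $e$ whose gradients grow at most polynomially,

$$\operatorname{Cov}(H,G)=E\langle U,\nabla G\rangle,\qquad U(e)=\int_0^1E_{e'}\nabla H\big(te+\sqrt{1-t^2}\,e'\big)\,dt,$$

where $e'$ is an independent copy of $e$.

Almost everywhere, $\nabla H_j$ is the product of $f+2e$ and a maximizer. So the field $U_j$ associated with $H_j-H_{j-1}$ satisfies

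$$|U_j|\le(|f|+2|e|+2)(u_{j+1}-u_{j-2}).$$

In particular, $\|U_j\|$ is moderate, and it is at most $C\delta$ on $\Omega_y$.

Put $v_j=|yU_j|$, which depends only on $y$. By (2.4) and (2.5),

$$\langle U_j,\nabla_y\pi\chi_j\rangle=2Q(\chi_j,\langle yU_j,\gamma\rangle)\le4Q(\chi_j,\langle v_j,m\rangle).$$

The complement of $\Omega_w$ contributes $O(1)$ to $S$, since $\max_{\mathcal M}|\langle\zeta,m-u_0\rangle|$ is moderate and $\zeta$ is centered and independent of $\Omega_w$. Hence

$$S\le C\delta+4E\Big[1_{\Omega_w}\sum_jQ(\chi_j,\langle v_j,m\rangle)\Big].\tag{3.3}$$

*Step 3: a single test function.* We construct a nondecreasing function $\phi$ on $\mathcal M$, depending only on $y$, such that

$$\Delta\phi\ge\langle v_j,\Delta m\rangle\qquad\text{whenever }\Delta m^j\ne0,\tag{3.4}$$

and such that, on $\Omega_y$,

$$\Delta\phi\le C_2\big(\delta\|y\Delta m\|+\|y\Delta m\|^2\big).\tag{3.5}$$

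Off $\Omega_y$, take $\phi(m)=\sum_j\langle v_j,m-u_0\rangle$, for which (3.4) is clear. On $\Omega_y$, set $v_0=v_{J+1}=0$ and take

$$\phi(m)=\sum_j\langle v_{j-1}+v_j+v_{j+1}+C_1y^2D_j,\;m^j\rangle.$$

If $[m,m']$ contains no whole cell, then $\Delta m^j\ne0$ for at most two consecutive indices. The terms in $v$ then give (3.4).

If $[m,m']$ contains $\ell\ge1$ whole cells, then $\Delta\phi\ge C_1\ell\delta^2$. On the other hand, $\|yD_j\|\le25\delta$ on $\Omega_y$, so

$$\langle v_j,\Delta m\rangle\le\|U_j\|\,\|y\Delta m\|\le C(\ell+2)\delta^2.$$

Thus (3.4) holds for a large enough absolute constant $C_1$.

For (3.5), the Cauchy–Schwarz inequality gives $\Delta\phi\le C\delta\sum_j\|y\Delta m^j\|$. At most two cells are partly covered, and they contribute at most $2\|y\Delta m\|$ to the sum. Each whole cell has $\|y\Delta m^j\|\ge\delta$. The whole cells therefore contribute at most

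$$\delta^{-1}\sum_j\|y\Delta m^j\|^2\le\delta^{-1}\|y\Delta m\|^2.$$

This proves (3.5). Note also that $\max|\phi|$ is moderate.

*Step 4: integration by parts in the probe.* By (2.4), (3.2) and (3.4), the sum in (3.3) is at most $\delta^{-2}Q(T_w,\phi)$. This quantity is nonnegative everywhere, so we may drop the indicator.

Put $\Theta=\langle\bar m,w^2-1\rangle$. Since $\phi$ does not depend on $w$, Stein's identity and (2.5) give

$$E[\Theta\phi(\hat m)]=\sum_iE[\bar m_iw_i\,\partial_{w_i}\pi\phi]=-4EQ(\phi,T_w).$$

Also $E[\Theta\phi(\hat m')]=0$ by independence. Therefore

$$S\le C\delta+\delta^{-2}E\big[\Theta\{\phi(\hat m')-\phi(\hat m)\}\big].$$

We have $\|\Theta\|_{L^q}\le C_q\delta^{3/2}$. Hence the complement of $\Omega_y\cap\{C_2|\Theta|\le\delta^2/48\}$ is rare, and it contributes $O(1)$. On this event itself, with $W=\|y(\hat m-\hat m')\|$, (3.5) gives

$$\delta^{-2}|\Theta|\,|\phi(\hat m')-\phi(\hat m)|\le\frac{C_2|\Theta|W}{\delta}+\frac{W^2}{48}\le\frac{W^2}{24}+\frac{C\Theta^2}{\delta^2}.$$

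Since $EW^2=V$ and $E\Theta^2\le4\delta^3$, the proposition follows. □

We now return to the true minimizers and to general $\sigma$.

**THEOREM 3.1.** *Under* (A.1) *and* (A.2), *the mean of $k\ge2$ independent* RC$_L$ *fits satisfies*

$$E\|\bar f_k-f\|^2\le R^*+C\sigma^2(1+R^*/\sigma^2)^{1/3}.$$

**PROOF.** Take $\sigma=1$ and $k=2$. Propositions 2.1 and 3.1, with the passage to the limit in Section 2.2, prove the result for the compact subfamily $\mathcal M_0=\{m:R(m)\le R^*+\delta^2\}$.

For the full family, use (2.1) and (2.3) with $\eta=\delta^{-3/2}/2$. They give $R(\hat m)-R^*\le4\eta R^*+2B_\eta$, and the right side has $L^q$ norm at most $C_q\delta^{3/2}$. Thus $\{\hat m\notin\mathcal M_0\}$ is rare, and the same holds for $\hat m'$. Outside these two events, the procedures on $\mathcal M$ and on $\mathcal M_0$ agree.

Finally, Lemma 2.1(ii) for the chain $\{m^2\}\cup\{0\}$ gives

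$$L(m)\le2R(m)+2\langle e^2-1,m^2\rangle\le4R(m)+B,\qquad\|B\|_{L^q}\le C_q.$$

So $L(\hat m)$ and $L(\hat m')$ are moderate, and the rare events contribute $O(1)$. □

### 3.2. With an additional linear term.

The extra term in (1.3) requires no further linear system, since $My$ has already been computed. It controls $S$ directly.

**THEOREM 3.2.** *Under* (A.1) *and* (A.2), *the mean of $k\ge2$ fits, obtained from independent copies of* (1.3) *with $a=1$, satisfies*

$$E\|\bar f_k-f\|^2\le R^*+C\sigma^2.$$

**PROOF.** Work in the setting of Section 2.2. Stein's identity in $z$, (2.5) and Lemma 2.1(iii) give

$$S\le4\sum_iE[y_i^2Q(m_i,m_i)]=2E[s^{-1}\langle z,y\hat m\rangle]\le C\sqrt V,$$

because $Es^{-2}\le3$. Apply Proposition 2.1 and pass to the limit. □

## 4. Sharpness of the exponents.

In this section $\sigma=1$ is known. Selection is known to be inferior to aggregation for fixed dictionaries [Juditsky, Rigollet and Tsybakov (2008)]. We first show that the same is true along a continuous ridge path.

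**THEOREM 4.1.** *Let $X=\operatorname{diag}(2^{-i/2})_{1\le i\le n}$, with $n$ large. For every rule $\hat h\in[0,\infty]$, randomized or not, there is an $f$ with $R^*\le n$ for which $M(\hat h)y$ has regret at least $\sqrt n/2$.*

**PROOF.** Give $f$ the prior $\mathcal N(0,I)$, so that $f\mid y\sim\mathcal N(y/2,I/2)$. For every $h$,

$$E[L(m(h))\mid y]=\frac n2+\frac{\|y\|^2}4-\sum_im_i(1-m_i)y_i^2.$$

With $\lambda_i=2^{-i}$, we have $\sum m_i(1-m_i)\le\sum\min(\lambda_i/h,h/\lambda_i)\le4$. Since $E\max y_i^2\le C\log n$, every rule has Bayes risk at least $n-C\log n$.

The choices $h=0$ and $h=\infty$ show that $R^*\le\min(n,\|f\|^2)$. By the central limit theorem, the prior mean of this minimum is $n-(1+o(1))\sqrt{n/\pi}$. The result follows because $\pi^{-1/2}>1/2$. □

For the same design, Theorem 3.1 bounds the regret of $\bar f_2$ by $Cn^{1/3}$ for every $f$. The next result shows that Theorem 3.1 cannot be improved in general.

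**THEOREM 4.2.** *Let $\bar f_k$ be the mean of $k$ independent* RC$_L$ *fits.*

(a) *There are ordered families and signals with $R^*\to\infty$ for which the regret of $\bar f_k$ is at least $c(R^*)^{1/3}$, for all $k$.*

(b) *For every $\alpha>0$, there are ridge problems, with $h$ ranging over $[0,\infty]$ and $R^*\to\infty$, for which it is at least $c(R^*)^{1/(3+\alpha)}$, for all $k$.*

**PROOF.** In both constructions, $K\ge1$ is a fixed integer and the integer $\Lambda$ tends to infinity. The constants $c,C$ do not depend on $K$, although the $o(\cdot)$ terms may. By (2.2), the regret is at least $EL(\hat m)-R^*-V/2$.

(a) Take $N=K\Lambda^3$ and $f=(\Lambda,0,\dots,0)\in\mathbb R^{1+N}$. For $\theta\in[1/8,1/4]$, let

$$m(\theta)=(1-\sqrt\theta,\mu,\dots,\mu),\qquad N\mu^2=N-\Lambda^2\theta+\Lambda(\theta-\tfrac14)^2.$$

This is a chain, with $|\mu'|\le C/(K\Lambda)$ and $R=N+\Lambda(\theta-1/4)^2+O(1)$. Let $\tilde e,\tilde w$ be the last $N$ coordinates of $e,w$. Up to a constant, the criterion is

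$$\big\{\theta(y_1^2-\Lambda^2)+\Lambda(\theta-\tfrac14)^2\big\}+\big\{2(1-\sqrt\theta)w_1^2+(1-\mu)^2(\|\tilde e\|^2-N)+2\mu(\|\tilde w\|^2-N)\big\}.$$

Let $\bar\theta$ minimize the first bracket. The Lipschitz constant of the second bracket has $L^4$ norm at most $C(\Lambda/K)^{1/2}$. Strong convexity of the first then gives $\|\hat\theta-\bar\theta\|_{L^4}\le C(K\Lambda)^{-1/2}$. The Lipschitz constant of $\theta\mapsto m(\theta)y$ has $L^4$ norm at most $C\Lambda$, so $V\le C\Lambda/K$.

Moreover, $\hat\theta$ tends in probability to $\theta_\infty$, the projection of $1/4-e_1$ on $[1/8,1/4]$. We have

$$L-R=-2\Lambda e_1(\sqrt\theta-\theta)+(e_1^2-1)(1-\sqrt\theta)^2+\mu^2(\|\tilde e\|^2-N),$$

and $|\mu^2-1|\le C/\Lambda$. It follows that

$$\Lambda^{-1}\{EL(\hat m)-R^*\}\to E(\theta_\infty-\tfrac14)^2-2E\big[e_1(\sqrt{\theta_\infty}-\theta_\infty)\big].$$

The variable $\sqrt{\theta_\infty}-\theta_\infty$ is nonincreasing in $e_1$, so the last expectation is nonpositive. The limit is therefore positive, and it does not depend on $K$. Choose $K$ large.

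(b) Put

$$N=\lceil\Lambda^{3+\alpha}\rceil,\quad A=N/\Lambda,\quad\kappa=N/\Lambda^2,\quad\varepsilon=\Lambda^{-1-\alpha/2},\quad J=\lceil3\varepsilon^{-1}\log\Lambda\rceil.$$

Then $J$ and $A\varepsilon$ are $o(\kappa)$. Take $X$ diagonal, with two blocks of eigenvalues for $X^tX$. The first block is $\Lambda$ repeated $N$ times, and it carries a signal of squared norm $(K-1)N$. The second is

$$\lambda_j=\Lambda(1-\varepsilon)^j,\qquad f_j^2=2A(1-K/\Lambda)\,\varepsilon\lambda_j,\qquad0\le j<J.$$

*The risk.* Let $x=h\Lambda/(\Lambda+h)$. The first block has risk $N-2Ax+K\kappa x^2$. The second has variance at most $J$. Its squared bias is $2A(1-K/\Lambda)$ times a Riemann sum for

$$\int_0^\Lambda\frac{h^2}{(\lambda+h)^2}\,d\lambda=x,$$

and the error of this sum is $O(\varepsilon x+\Lambda^{-2})$. Hence, uniformly in $h$,

$$R(h)=N+\kappa\{K(x^2-2x)+o(1)(1+x)\}.\tag{4.1}$$

The same Riemann approximation applies to the second derivative on $\mathcal I=[1/2,2]$. So $R''=(2K+o(1))\kappa$ on $\mathcal I$, and the minimizer $h^*$ of $R$ tends to 1.

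*Localization.* In the rest of the proof, "rare" means of probability $O(\Lambda^{-q})$ for every $q$. The moments of $\|y\|+\|f\|$ grow polynomially, so rare events do not affect our estimates.

We have $\|m(h)-m(0)\|_f^2\le CKAx+J$, and hence $\|m(h)-m^*\|_f^2\le CKA(1+x)$. Outside the interior of $\mathcal I$, (4.1) gives $R(h)-R^*\ge cK\kappa(1+x)$. Apply (2.3) with $\eta$ a small multiple of $1/\Lambda$. Since $\Lambda/\kappa\le\Lambda^{-\alpha}$, the minimizer $\hat h$ is interior to $\mathcal I$ except on a rare event.

*Local expansion.* Let $Z=\mathcal C-E\mathcal C$ and $Y=L-R$, as functions of $h$, and let $b_i=1-m_i(h)$. The parts of $Z$ and $Y$ that are linear in $e$ are, respectively,

$$2\sum f_ie_ib_i^2\qquad\text{and}\qquad-2\sum f_ie_ib_i(1-b_i).$$

The remaining parts are centered quadratic forms in $e$ and $w$. On $\mathcal I$, the first three derivatives of $b_i$ are at most $C/(1+\lambda_i)$ in absolute value. Summing over both blocks,

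$$\sum f_i^2(1+\lambda_i)^{-2}\le CA,\qquad\sum(1+\lambda_i)^{-2}\le2\kappa.$$

We bound a supremum over $\mathcal I$ by the integrals of the function and of its derivative. The suprema of the first two derivatives then have $L^q$ norms at most $C_q\sqrt A$ for the linear parts, and at most $C_q\sqrt\kappa$ for the quadratic parts.

Now $\sqrt A\sim\kappa\Lambda^{-\alpha/2}$. Outside a rare event, therefore, $|Z''|+|Y''|\le\kappa\Lambda^{-\alpha/4}$ on $\mathcal I$. With derivatives evaluated at $h^*$, Taylor's formula gives

$$\hat h-h^*=-(1+o(1))\frac{Z'}{2K\kappa},$$

$$L(\hat h)-L(h^*)=Y'\cdot(\hat h-h^*)+(1+o(1))K\kappa(\hat h-h^*)^2,$$

where the $o(1)$ terms have deterministic bounds. Taking expectations,

$$EL(\hat h)-R^*=\frac{EZ'^2-2EY'Z'+o(A)}{4K\kappa}=\frac{4\sum f_i^2b_i'^2\,b_i(1-b_i)+o(A)}{K\kappa}\ge\frac{c\Lambda}K.$$

The last step holds because the eigenvalues in $[1,2]$ carry a signal of squared norm $(2+o(1))A$.

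*The dispersion.* Outside a rare event, the criteria of two probes are both $K\kappa$-strongly convex on $\mathcal I$. Their difference consists only of quadratic parts. Off that event, their minimizers thus differ by at most $C/(K\sqrt\kappa)$ in $L^4$. The Lipschitz constant of $h\mapsto m(h)y$ on $\mathcal I$ has $L^4$ norm at most $C\sqrt A$. Hence $V\le C\Lambda/K^2$.

For a large fixed $K$, the regret is at least $c\Lambda$, while $R^*\sim\Lambda^{3+\alpha}$. □

## 5. Remarks.

**REMARK 5.1.** Theorem 3.1 is false for the $\pm1$ probes of Hutchinson (1989), although they estimate the trace with smaller variance. For the diagonal design of Theorem 4.1, these probes return the trace exactly. All $k$ fits then equal the $C_L$ fit, whose regret can reach $\sqrt n/2$. The gain in (1.2) comes from the error of the Gaussian trace estimate.

**REMARK 5.2.** Our comparison with exact $C_L$ concerns the worst case. It does not assert that $\bar f_2$ has smaller risk at every signal, and the constants have not been optimized. The proofs use the independence of the probes and the data, which Girard's (1991) asymptotic optimality does not require.

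**REMARK 5.3.** Unknown variance is treated here through (A.2), which requires the rank of $X$ to be at most $n/2$. We have not proved an analogue of Theorem 3.1 for randomized GCV. Its ratio form does not preserve the monotonicity used in (2.4) and (2.5), and that case remains open. Theorem 4.1 does apply to GCV, exact or randomized.
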